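\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{The Memory Cost of Non-Periodic Blur\\ in Sequential Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of blurred, noisy images of one scene can be replaced without loss by two running sums, each the size of one image, if the blurs are periodic convolutions. We determine what must be stored when they are not periodic. The signal lives on a $d$-dimensional cube of $p$ pixels and vanishes outside it. The kernels are known, have radius at most $b$, and vary arbitrarily from frame to frame. Suppose there are at least $p$ frames and the total signal-to-noise ratio exceeds a fixed power of $p$. Then the number of bits that must be carried between frames, in order to stay within a factor of two of the minimax risk on every region, is $p+b^{2d-2}$ up to logarithmic factors. For unrestricted radius the same holds for the total squared error, and the answer is $p+p^{2-2/d}$. Thus nearly linear memory suffices for time series and images, while volumes need order $p^{4/3}$ bits, even with symmetric, nonnegative kernels. The lower bound is an explicit construction. The matching upper bound concerns storage only and is not a fast algorithm.
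\end{abstract}

\section{Introduction}

Many instruments look at the same object repeatedly, each time through a different blur. A survey telescope revisits a field under changing seeing, and a microscope records many stacks of one three-dimensional specimen. When the frames are too numerous to keep, each must be absorbed into a summary and discarded. The size of that summary is then a basic cost of the analysis.

For periodic convolutions this cost is as small as could be hoped. More generally, \citet{HG} assume that the forward operators $K_i$ are diagonal in a common unitary basis, which is their assumption (A3). They reduce the data to a sufficient statistic and a vector of precisions, each with one entry per pixel and each updatable in place. In astronomy the same reduction is the Fourier coaddition due to Kaiser; see \citet{ZO} for its sufficiency. A real field of view, however, does not wrap around. Its convolution matrices are Toeplitz rather than circulant and, as \citet[Appendix A]{HG} point out, they need not commute.

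We study the following version of their model. Let $Q=\{0,\dots,N-1\}^d$ and $p=N^d$. The signal $\theta\in\mathbb{R}^Q$ is extended by zero to $\Z^d$, and we observe
\begin{equation}\label{eq:model}
Y_i=K_i\theta+\ep W_i,\qquad (K_i\theta)(x)=\sum_t k_i(t)\,\theta(x+t)\quad (x\in Q),\qquad i=1,\dots,n.
\end{equation}
The $W_i$ are independent standard Gaussian vectors and the kernels $k_i$ have radius at most $b$. The sum $\sum_iK_i^\top Y_i$ is still sufficient. To use it, though, one needs the information matrix $G_n=\sum_{i\le n}K_i^\top K_i$, which has $p^2$ entries.

Without structure, storage of that order cannot be avoided. Quadratic memory lower bounds for streaming regression are proved by \citet{CW} and \citet{DKS}, and \citet{SSV} give a tradeoff between memory and sample size for Gaussian designs. On the positive side, \citet{KLMMS} obtain nearly linear sketches when the rows of the design come from a known dictionary of polynomial size, and \citet{SW} give fast algorithms for a single Toeplitz design. These results do not settle \eqref{eq:model}. Its rows range over a continuum, but each row arrives together with all of its translates.

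Our aim is to find how far the linear storage of \citet{HG} extends to \eqref{eq:model}. We show that, for long sequences with large total signal-to-noise ratio and in the worst case over the kernels, efficient estimation on every region takes
\[
\cM:=p+b^{2d-2}
\]
bits, up to logarithmic factors. For kernels of unrestricted radius, nearly linear storage is therefore possible exactly when $d\le2$. We know of no earlier superlinear lower bound for this model, and of no earlier subquadratic upper bound for unrestricted radius.

\begin{example}[The corner of a volume]
Let $d=3$ and consider the triangle of voxels with $u_1+u_2+u_3=b$. Suppose that $\theta$ and a kernel $k$ are both supported on this triangle. Then $K\theta$ vanishes on $Q$ except at the corner $0$, where it equals $\langle k,\theta\rangle$. The translates of the row $k$ carry no information. Hence \eqref{eq:model} contains an unstructured regression with about $b^2/2$ unknowns, and this regression costs order $b^4$ bits. For $d=2$ the same construction costs only order $b^2\le p$ bits. Most of our work goes into showing that no sequence of kernels is substantially worse.
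\end{example}

\begin{remark}
The example was suggested by \citet{Ia}. He showed that the ideals of colength $p$ in $d\ge3$ variables contain families of dimension of order $p^{2-2/d}$, using the freedom to choose a subspace of forms of one degree. In two variables the dimension is linear in $p$ \citep{Fo}, and the exponent is sharp in general \citep{BI}. Theorem~\ref{thm:net} below can be read as a metric counterpart of these dimension counts. Our proofs use no algebraic geometry.
\end{remark}

Section~\ref{sec:main} states the two bounds and describes the procedure that attains the upper one. Section~\ref{sec:comp} discusses computation and exact summaries. Appendix~\ref{app:lemmas} contains the lemmas behind the upper bound, and Appendix~\ref{app:proofs} proves the theorems.

\medskip\noindent
{\it Notation.} The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. We write $A\preceq A'$ if $A'-A$ is positive semidefinite, $A^*$ for the adjoint, $\|A\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^*Av$. The symbol $\one_U$ denotes both the indicator of a set or point $U$ and the corresponding coordinate projection. For $u\in\Z^d$ we put $|u|=u_1+\dots+u_d$.

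\section{Methodology and main results}\label{sec:main}

We work under three conditions.
\begin{itemize}
\item[(C1)] The signal lies in $\Theta=\{\theta:\|\theta\|\le T\}$. The numbers $T>0$, $\ep>0$, $n$ and the integer $1\le b\le N-1$ are known.
\item[(C2)] Each $k_i$ is a probability vector on $E=\{-b,\dots,b\}^d$. The sequence is fixed in advance, and $k_i$ is revealed together with $Y_i$.
\item[(C3)] A \emph{$B$-bit procedure} keeps a state $\sigma_i\in\{0,1\}^B$, with $\sigma_0$ fixed. The state $\sigma_i$ is a measurable, possibly randomized, function of $(i,\sigma_{i-1},k_i,Y_i)$. An estimator at time $i$ is a possibly randomized function of $(i,\sigma_i)$.
\end{itemize}
The parameter space is that of \citet{HG}. The choice $b=N-1$ puts no restriction on the radius, since larger displacements never connect two pixels of $Q$. Condition (C3) is the one-pass model of \citet{DKS}. It charges for what is kept between frames and not for the work done within an update.

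For a nonempty region $J\subseteq Q$, define
\[
R_J(\hat\theta,\theta)=\E\sum_{u\in J}\bigl(\hat\theta(u)-\theta(u)\bigr)^2,
\qquad
R^*_{i,J}=\inf_{\hat\theta}\sup_{\theta\in\Theta}R_J(\hat\theta,\theta).
\]
The infimum is over all estimators with full access to the first $i$ frames and their kernels. Thus $R^*_{i,J}$ is the minimax risk for the kernels that actually occur.

\subsection{Overview and main results}

The first result is the lower bound.

\begin{theorem}\label{thm:lower}
Assume (C1)--(C3) and $n\ge p$. There is a region $J$, depending only on $(d,N,b)$, with the following property. For every $B$-bit procedure and every estimator $\hat\theta_n$ based on it, some sequence of kernels satisfies
\[
\sup_{\theta\in\Theta}R_J(\hat\theta_n,\theta)\ \ge\ \frac{T^2}{35}\,2^{-CB/\cM}
\qquad\text{and}\qquad
R^*_{n,J}\ \le\ \frac{20p^3\ep^2}{n}.
\]
If $b=N-1$, then $J=Q$ and the kernels can be taken symmetric.
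\end{theorem}

With at most $\cM$ bits, the worst-case risk is therefore a fixed fraction of that of the estimator $\hat\theta=0$, however long the sequence and however small the noise. When $b=N-1$, each $K_i$ in the example is symmetric, and by the Gauss--Markov theorem the proof shows that $G_n$ has condition number at most $20p^3$ for all $n\ge p$. The natural analogues of the identifiability and conditioning assumptions of \citet{HG} thus hold. What fails is commutativity.

The second result shows that $\cM$ is the right quantity. It provides an approximately sufficient statistic at every time.

\begin{theorem}\label{thm:upper}
Assume (C1)--(C3) and let $0<\eta,\delta\le1/2$. There is a $B$-bit procedure with
\[
B\le C\bigl[p+\eta^{-2}(b^d+b^{2d-2})\bigr]\log^C\!\Bigl(\frac{np(2+T/\ep)}{\eta\delta}\Bigr)
\]
such that the following hold for every sequence of kernels and every $1\le i\le n$.
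\begin{itemize}
\item[(a)] The state determines a positive definite matrix $H_i\succeq(1-\eta)G_i$ that depends only on the kernels. From the state one can generate a vector $Z_i$ whose law is within total variation distance $\delta$ of $N(\theta,\ep^2H_i^{-1})$ for every $\theta\in\Theta$.
\item[(b)] For every region $J$, some estimator $\hat\theta_i$ based on the state satisfies
\[
\sup_{\theta\in\Theta}R_J(\hat\theta_i,\theta)\le\frac{R^*_{i,J}}{1-\eta}+5\delta T^2 .
\]
\end{itemize}
\end{theorem}

Call a procedure \emph{efficient} if for every region $J$ it has an estimator with $\sup_\Theta R_J\le2R^*_{n,J}$ for all sequences of kernels. Let $B^*$ be the least memory of an efficient procedure.

\begin{corollary}\label{cor:sharp}
Assume (C1)--(C3), $n\ge p$ and $\zeta:=nT^2/\ep^2\ge(12p)^4$. Then
\[
C^{-1}\cM\log\zeta\ \le\ B^*\ \le\ C\cM\log^C(n\zeta).
\]
If $b=N-1$, then $\cM\asymp p+p^{2-2/d}$, and the same bounds hold when efficiency is required only for $J=Q$.
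\end{corollary}

\subsection{Covering the information matrices}

The matrix $G_n$ is a linear function of $S=\sum_ik_ik_i^\top$. We write it as $G(S)$, where
\begin{equation}\label{eq:G}
G(S)_{uv}=\sum_{x\in Q}S_{u-x,\,v-x},\qquad u,v\in Q,
\end{equation}
and $S$ is extended by zero. Let $\cS_\kappa$ be the set of real positive semidefinite matrices indexed by $E$ with trace at most $\kappa$. Theorem~\ref{thm:upper} rests on the fact that few of the matrices $G(S)$ can be told apart in relative terms.

\begin{theorem}\label{thm:net}
Let $\kappa\ge1$, $0<\eta\le1$ and $\Lambda=\log(3b\kappa/\eta)$. There is a set $\cN\subset\cS_\kappa$ with
\[
\log|\cN|\le C\eta^{-2}(b^d+b^{2d-2})\Lambda^C
\]
such that for every $S\in\cS_\kappa$ some $S'\in\cN$ satisfies
\[
(1+\eta)^{-1}\bigl(G(S)+I\bigr)\preceq G(S')+I\preceq(1+\eta)\bigl(G(S)+I\bigr).
\]
\end{theorem}

The proof splits the field of view into wave packets that shrink toward its boundary. Every packet has many translates inside the field of view. Concavity and translation invariance of a log-determinant then limit how much one packet can reveal beyond what its translates reveal. A fixed point argument turns this into coordinates in which all candidate matrices are compressible at once.

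\subsection{Records, merging, and rounding}\label{sec:proc}

Rounding $G_i$ after every frame would let the errors compound $n$ times. We instead use the binary merging scheme of \citet{BS}. Set
\[
\lambda=\min\Bigl\{1,\Bigl(\frac{\delta\ep}{2nT}\Bigr)^2\Bigr\},\qquad
\eta'=\frac{\eta}{2+2\log_2n},\qquad \gamma=\frac1{1+\eta'},
\]
and take $\cN$ from Theorem~\ref{thm:net} with $\kappa=1/\lambda$ and accuracy $\eta'$. A \emph{record of level $j$} summarizes $2^j$ consecutive frames. It is a pair $(S,z)$ with $S\in\cS_{2^j}$ and $z\in\mathbb{R}^Q$, and its nominal precision is $H=\gamma^j(G(S)+2^j\lambda I)$. There are three operations.

\begin{itemize}
\item \emph{Creation.} Frame $i$ gives the level $0$ record with $S=k_ik_i^\top$ and $z=H^{-1}(K_i^\top Y_i+\ep\sqrt\lambda\,W')$, where $W'$ is a new standard Gaussian vector.

\item \emph{Storage.} Replace $S$ by the first $S'\in2^j\lambda\cN$ for which $H'=\gamma^{j+1}(G(S')+2^j\lambda I)$ satisfies $\gamma^2H\preceq H'\preceq H$. Theorem~\ref{thm:net} provides one. Add to $z$ independent Gaussian noise with covariance $\ep^2(H'^{-1}-H^{-1})$. Keep the index of $S'$ and the cell of a fine grid that contains the resulting vector. The vector is later read back as a uniform point of that cell.

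\item \emph{Merging.} Two stored records of level $j$ give the level $j+1$ record with $S=S_1'+S_2'$ and $z=(H_1'+H_2')^{-1}(H_1'z_1+H_2'z_2)$. Its nominal precision is $H_1'+H_2'$.
\end{itemize}
For each new frame a record is created and stored. Whenever two stored records have the same level, they are merged and the result is stored in their place. At time $i$ the output is $H_i=\sum H'$ and $Z_i=H_i^{-1}\sum H'z$, where the sums run over the stored records.

\section{Computational concerns and alternate methods}\label{sec:comp}

\subsection{Computations}

The set $\cN$ is obtained from a fixed point theorem, and we give no efficient way to search it. An update may also use more working space than the state occupies. Theorem~\ref{thm:upper} therefore describes the archive that must be maintained between visits, and it shows that Theorem~\ref{thm:lower} cannot be improved by more than logarithmic factors under (C3). The lower bound applies whatever computation is allowed.

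\subsection{Counting parameters is not enough}

One might hope that Toeplitz structure confines $G_n$ to a small linear space, as circulant structure does. It does not. If $S$ is supported on $\{0,\dots,b\}^d$, then \eqref{eq:G} for $u,v\in\{0,\dots,b\}^d$ is a triangular system with unit diagonal, so $G(S)$ determines $S$. The matrices $K^\top K$ thus span a space of dimension at least $(b+1)^{2d}/2$. For $b=N-1$ they span all symmetric $p\times p$ matrices, even when $d=1$. The saving in Theorem~\ref{thm:upper} comes from positivity and from giving up a fraction $\eta$ of the information.

\section{Discussion}

Circulant matrices are often treated as a harmless substitute for Toeplitz ones. As far as storage is concerned, our results support this in one and two dimensions, up to logarithmic factors and a small loss of efficiency. In three dimensions they support it for kernels of radius up to about $N^{3/4}$. Beyond that radius, the worst-case cost is dominated by what happens near a corner.

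The hard sequences use wide kernels that vary systematically, and we claim no lower bound for kernels drawn independently from a fixed law or from a smooth parametric family. We also leave open the optimal dependence on $\eta$, the powers of the logarithm, the existence of fast updates with the same storage, and the answer for a field of view that is not a box.

\appendix

\section{Wave packets and a local covering bound}\label{app:lemmas}

Fix $\kappa,\eta,\Lambda$ as in Theorem~\ref{thm:net}, and a box $\Omega\subset\Z^d$ whose sides each contain at least $b$ and fewer than $2b$ points. For a finitely supported matrix $M$ indexed by $\Z^d$, define
\[
\Gamma_S(M)_{uv}=\sum_{x,y}M_{xy}S_{u-x,\,v-y}.
\]
This is bilinear in $(S,M)$ and commutes with translations. If $S=\sum_ik_ik_i^\top$ for real vectors $k_i$, then $\Gamma_S(ee^*)=\sum_i(e*k_i)(e*k_i)^*$. Hence $\Gamma_S$ preserves the order $\preceq$ when $S\succeq0$. Also $G(S)=\one_Q\Gamma_S(\one_Q)\one_Q$. When $M$ is supported on $\Omega$, we regard $\Gamma_S(M)$ as an operator on $\mathbb{C}^{\Omega+E}$, a space of dimension $D\le(4b)^d$.

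\paragraph{The packets.} We use a smooth local Fourier frame of the kind introduced by \citet{DGM}. Fix a smooth $\psi:\mathbb{R}\to[0,1]$ that vanishes outside $(1/2,2)$ and satisfies
\[
\sum_{a\ge0}\psi(2^{-a}t)^2=1\quad(t\ge1),\qquad \|\psi^{(q)}\|_\infty\le C^q(q!)^2\quad(q\ge0).
\]
For instance, let $\nu$ be the distribution function of the density proportional to $\exp(-1/t-1/(1-t))$ on $(0,1)$, and put $\psi(t)=\sin(\frac\pi2\nu(2t-1))\cos(\frac\pi2\nu(t-1))$. The derivative bound says that $\psi$ is in the Gevrey class of order two. This class contains $\nu$ and is closed under products and under composition with analytic functions \citep{Ro}.

Consider one side $\{0,\dots,\ell-1\}$ of $\Omega$ and the functions
\[
\phi(x)=\psi\bigl(2^{-a}(x+1)\bigr)\,\psi\bigl(2^{-a'}(\ell-x)\bigr),\qquad a,a'\ge0,
\]
omitting those that vanish on $\Z$. There are at most $C\log^2(3b)$ of them, and on $\Z$ their squares sum to the indicator of the side. Give $\phi$ the scale $s=2^{\min(a,a')}<2\ell$ and the length $L=\max\{1,\lfloor\ell/s\rfloor-1\}$, so that $\ell/3\le Ls\le2\ell$. Leibniz's rule gives
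\begin{equation}\label{eq:gevrey}
\|\phi^{(q)}\|_\infty\le(C/s)^q(q!)^2 .
\end{equation}
If $a\le a'$, the integer support of $\phi$ lies in $[0,2s-2]$. Its translates to the right by $0,s,\dots,(L-1)s$ then stay inside the side and cover each point at most twice. If $a>a'$, the same holds for translates to the left.

Now let $\phi$ be a tensor product of $d$ such functions, with scales $s_j$ and lengths $L_j$. For $y\in\Z^d$, let $\tau_y$ be translation by $(\pm s_jy_j)_{j\le d}$, with the directions just chosen. Put $V=\prod_j[0,L_j)\cap\Z^d$. The packets belonging to $\phi$ are the functions on $\Z^d$ given by
\[
e(x)=\phi(x)\chi(x)\prod_j(2s_j)^{-1/2},\qquad
\chi(x)=\exp\Bigl(\pi\mathrm{i}\sum_j\xi_jx_j/s_j\Bigr),\qquad \xi_j\in\{0,\dots,2s_j-1\}.
\]
By orthogonality of characters, $\sum_\xi ee^*$ is the diagonal matrix with entries $\phi(x)^2$. Index all packets by $\alpha=(\phi,\xi)$ and let $M_\alpha=\sum_{y\in V}\tau_ye_\alpha e_\alpha^*\tau_y^*$. Then
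\begin{equation}\label{eq:frame}
\sum_\alpha e_\alpha e_\alpha^*=\one_\Omega,\qquad \sum_\alpha M_\alpha\preceq C\Lambda^{2d}\one_\Omega .
\end{equation}
For each $\phi$, order the coordinates so that $L_1\ge L_2\ge\dots\ge L_d$, and set $L_2=1$ if $d=1$. Define $m_\alpha=|V|/\sqrt{L_1L_2}\ge1$. Each $\phi$ has $\prod_j2s_j\le Cb^d/|V|$ packets, and these contribute at most $Cb^dL_3\cdots L_d$ to $\sum_\alpha m_\alpha^2$. Therefore
\begin{equation}\label{eq:sum}
\sum_\alpha m_\alpha^2\le C\Lambda^{2d}(b^d+b^{2d-2}).
\end{equation}
This is where the exponent $2d-2$ arises. Finally, let $1/\rho\le(3b)^C$ be the number of packets, and put
\[
\Sigma_\alpha(S)=\rho I+\Gamma_S(M_\alpha).
\]

\begin{lemma}\label{lem:decay}
For every $S\in\cS_\kappa$ and every $\alpha$, the matrix $X=\Sigma_\alpha(S)^{-1/2}\,\Gamma_S(e_\alpha e_\alpha^*)\,\Sigma_\alpha(S)^{-1/2}$ satisfies
\[
\tr X^{1/2}\le\mu_\alpha:=C_0\Lambda^{2d+2}m_\alpha ,
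\]
where $C_0\ge1$ depends only on $d$.
\end{lemma}

\begin{proof}
Write $e=e_\alpha$. For finitely supported $w:\Z^d\to[0,\infty)$, define
\[
F(w)=\log\det\Bigl(I+\rho^{-1}\sum_yw(y)\,\tau_y\Gamma_S(ee^*)\tau_y^*\Bigr),
\]
where the operator is a finite rank perturbation of the identity on $\ell^2(\Z^d)$. The function $F$ is nondecreasing, concave and invariant under translations of $w$, and $F(0)=0$. For $z\ge0$, the increment $F(w+z\one_0)-F(w)$ is nonincreasing in $w$. This follows from the identity $\log\det(A+A')-\log\det A=\log\det(I+A'^{1/2}A^{-1}A'^{1/2})$. Moreover,
\begin{equation}\label{eq:incr}
\log\det(I+zX)=F(\one_V+z\one_0)-F(\one_V).
\end{equation}

\emph{Step 1: a crude bound.} Let $V^+=\prod_j[0,2L_j)\cap\Z^d$ and $F_*=F(4D^2\one_{V^+})$. We show that
\begin{equation}\label{eq:Fstar}
F_*\le C\Lambda^{2d+1}|V|.
\end{equation}
Write $S=\sum_ik_ik_i^\top$, so that $\sum_i\|k_i\|_1^2\le|E|\kappa$. Then $F_*=\log\det(I+A)$, where
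\[
A=4D^2\rho^{-1}\sum_{y\in V^+}\sum_if_{yi}f_{yi}^*,\qquad f_{yi}=\tau_y(e*k_i).
\]
All the $f_{yi}$ are supported in one cube of side $Cb$. Each has the form $\chi g$, where $g$ is a combination of translates of $\phi$ whose coefficients have total modulus at most $\|k_i\|_1$. In particular $\tr A\le(3b\kappa)^C$.

For an integer $q\ge1$, cover the cube by at most $Cq^d|V|$ disjoint real boxes with sides $s_j/(C_1q)$. On each box replace $g$ by its Taylor polynomial of degree $q-1$. With $C$ the constant in \eqref{eq:gevrey} and $C_1=2dC$, the error is at most
\[
\|k_i\|_1\sum_{|\beta|=q}\beta!\Bigl(\frac{C}{C_1q}\Bigr)^q\le\|k_i\|_1\,d^qq^q\Bigl(\frac{C}{C_1q}\Bigr)^q=2^{-q}\|k_i\|_1 .
\]
The products of $\chi$ with piecewise polynomials of this kind, restricted to the lattice points of the cube, form a subspace of dimension at most $Cq^{2d}|V|$. The compression of $A$ to its orthogonal complement has trace at most $(3b\kappa)^C4^{-q}$, which is at most $1$ for some $q\le C\Lambda$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Hence $F_*\le Cq^{2d}|V|\log(1+\tr A)+1$, which gives \eqref{eq:Fstar}.

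\emph{Step 2: spreading a point mass.} We claim that
\begin{equation}\label{eq:spread}
\log\det(I+zX)\le6F_*\sqrt{z/(L_1L_2)}\qquad(1\le z\le4D^2).
\end{equation}
Let $t=\lfloor\sqrt{L_1L_2/(2z)}\rfloor\le L_1$. If $t=0$, then \eqref{eq:incr} is at most $F(z\one_0)\le F_*$, and \eqref{eq:spread} follows. Otherwise put $r_1=\lfloor L_1/t\rfloor$ and $r_2=\lfloor(L_2-1)/t\rfloor$, and define the lattice boxes
\[
U=[0,r_1)\times[0,r_2]\times\{0\}^{d-2},\qquad
V_h=[0,hr_1)\times[0,hr_2]\times\prod_{j\ge3}[0,L_j).
\]
When $d=1$, only the first factor is present. We have $|U|=r_1(r_2+1)\ge L_1L_2/(2t^2)\ge z$.

For $0\le h<t$, the translate $V_h'=V_h+(r_1,0,\dots,0)$ lies in $V$. The sets $V_h'+U$ and $U$ are disjoint subsets of $V_{h+2}$. So the average of the translates of $\one_{V_h'}+z\one_0$ by the points of $U$ is at most $\one_{V_{h+2}}$. Translation invariance, concavity and monotonicity give $F(\one_{V_h'}+z\one_0)\le F(\one_{V_{h+2}})$. Since increments are nonincreasing,
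\[
\log\det(I+zX)\le F(\one_{V_h'}+z\one_0)-F(\one_{V_h'})\le F(\one_{V_{h+2}})-F(\one_{V_h}).
\]
Sum over $0\le h<t$. The right side telescopes, and $V_t\subset V_{t+1}\subset V^+$. Thus $t\log\det(I+zX)\le2F_*$. As $t\ge\frac12\sqrt{L_1L_2/(2z)}$, we obtain \eqref{eq:spread}.

\emph{Step 3: counting eigenvalues.} We have $0\preceq X\preceq I$, because $ee^*\preceq M_\alpha$. For $1\le h\le\lceil\log_2D\rceil$, inequality \eqref{eq:spread} with $z=4^h$ shows that at most $C2^hF_*/\sqrt{L_1L_2}$ eigenvalues lie in $[4^{-h},4^{1-h}]$. These contribute at most $CF_*/\sqrt{L_1L_2}$ to $\tr X^{1/2}$. The remaining eigenvalues are below $D^{-2}$ and contribute at most $1$ in total. Summing over $h$ and using \eqref{eq:Fstar} finishes the proof.
\end{proof}

The next lemma converts a weighted trace bound into a short description.

\begin{lemma}\label{lem:cover}
Let $P$ be a positive definite $D\times D$ matrix with $\tr P\le1$, and let $h\ge1$ and $0<\omega\le1$. There is a set of at most $\exp\{Ch\omega^{-2}\log^3(3Dh/\omega)\}$ positive semidefinite matrices with the following property. For every $X\succeq0$ with $\tr(P^{-1}X)\le h$, some member $\tilde X$ satisfies
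\[
\bigl|\,\|v\|_X-\|v\|_{\tilde X}\bigr|\le3\omega\|v\|\qquad\text{for all }v .
\]
\end{lemma}

\begin{proof}
Choose a basis in which $P$ is diagonal with decreasing entries, so that $P_{jj}\le1/j$. By the Cauchy--Schwarz inequality,
\[
\tr X^{1/2}\le\|P^{1/2}\|_F\,\|P^{-1/2}X^{1/2}\|_F\le\sqrt h.
\]
Thus at most $r=\lfloor\sqrt h/\omega\rfloor$ eigenvalues of $X$ exceed $\omega^2$. Discarding the others changes $\|v\|_X$ by at most $\omega\|v\|$. It leaves a matrix $\Phi\Phi^*\preceq X$, where $\Phi$ is $D\times r$.

Split $\Phi$ into $g\le1+\log_2D$ blocks $\Phi_l$, consisting of the rows $2^l\le j<2^{l+1}$. Then
\[
\|\Phi_l\|_F^2\le2^{-l}\sum_jX_{jj}/P_{jj}\le2^{-l}h.
\]
Discard the singular values of $\Phi_l$ that are at most $\omega/\sqrt g$. What remains has rank at most $r_l=\min\{r,\lfloor2^{-l}hg/\omega^2\rfloor\}$. It is therefore a product of two matrices with entries bounded by $\sqrt h$ and with at most
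\[
r_l(2^l+r)\le2hg/\omega^2
\]
entries in all. Rounding these entries to $C\log(3Dh/\omega)$ bits each changes the product by at most $\omega/\sqrt g$ in operator norm. Stacking the rounded products gives $\tilde\Phi$ with $\|\Phi-\tilde\Phi\|\le2\omega$. Take $\tilde X=\tilde\Phi\tilde\Phi^*$. It is described by $Chg^2\omega^{-2}\log(3Dh/\omega)$ bits.
\end{proof}

Lemma~\ref{lem:decay} refers to coordinates that depend on $S$, and these would be expensive to describe. The following lemma uses a single choice of coordinates for a whole convex set of matrices $S$. The choice is in the spirit of the equivalence theorem of \citet{KW}.

\begin{lemma}\label{lem:local}
Let $H\succeq I$ be a matrix on $\mathbb{C}^{\Omega+E}$. The set $\cS=\{S\in\cS_\kappa:\Gamma_S(\one_\Omega)\preceq H\}$ can be partitioned into at most $\exp\{C\eta^{-2}(b^d+b^{2d-2})\Lambda^C\}$ cells such that
\[
\Gamma_{S'}(\one_\Omega)\preceq\Gamma_S(\one_\Omega)+\eta H
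\]
whenever $S$ and $S'$ lie in the same cell.
\end{lemma}

\begin{proof}
For $S_0,S\in\cS$, define
\[
X_\alpha(S)=\Sigma_\alpha(S_0)^{-1/2}\,\Gamma_S(e_\alpha e_\alpha^*)\,\Sigma_\alpha(S_0)^{-1/2},\qquad
P_\alpha=\frac{X_\alpha(S_0)^{1/2}+I/D}{2\mu_\alpha},
\]
and let $f(S_0,S)=\sum_\alpha\tr(P_\alpha^{-1}X_\alpha(S))$. Lemma~\ref{lem:decay} gives $\tr P_\alpha\le1$ and
\[
f(S_0,S_0)\le\sum_\alpha2\mu_\alpha\tr X_\alpha(S_0)^{1/2}\le2\sum_\alpha\mu_\alpha^2 .
\]
The set $\cS$ is nonempty, compact and convex. The function $f$ is continuous, and it is linear in $S$. So the map that sends $S_0$ to the set of maximizers of $f(S_0,\cdot)$ on $\cS$ has a closed graph and nonempty convex values. By the theorem of \citet{Ka}, such a map has a fixed point. Let $S_0$ be one. Then
\[
f(S_0,S)\le2\sum_\alpha\mu_\alpha^2\qquad\text{for every }S\in\cS .
\]

Assign to $S$ the positive integers $h_\alpha=1+\lfloor\tr(P_\alpha^{-1}X_\alpha(S))\rfloor$. Their sum is at most $h_*=3\sum_\alpha\mu_\alpha^2$, so at most $2^{h_*}$ sequences $(h_\alpha)$ occur. For each $\alpha$, also assign to $S$ an approximation of $X_\alpha(S)$ from Lemma~\ref{lem:cover}, applied with $P_\alpha$, $h_\alpha$ and $\omega=\eta/(C_2\Lambda^d)$. Here $C_2$ is a large constant. Put two matrices in the same cell if all their assignments agree. The logarithm of the number of cells is at most $Ch_*\omega^{-2}\log^3(3Dh_*/\omega)$, which has the stated form by \eqref{eq:sum}.

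If $S$ and $S'$ share a cell, then for all $\alpha$ and $v$,
\[
\bigl|\,\|v\|_{\Gamma_S(e_\alpha e_\alpha^*)}-\|v\|_{\Gamma_{S'}(e_\alpha e_\alpha^*)}\bigr|\le6\omega\|v\|_{\Sigma_\alpha(S_0)} .
\]
By \eqref{eq:frame} and the choice of $\rho$,
\[
\sum_\alpha\Sigma_\alpha(S_0)\preceq I+C\Lambda^{2d}\Gamma_{S_0}(\one_\Omega)\preceq C\Lambda^{2d}H.
\]
The triangle inequality in $\ell^2$ over $\alpha$ and the identity in \eqref{eq:frame} now give
\[
\bigl|\,\|v\|_{\Gamma_S(\one_\Omega)}-\|v\|_{\Gamma_{S'}(\one_\Omega)}\bigr|\le C\omega\Lambda^d\|v\|_H\le\tfrac\eta2\|v\|_H .
\]
Both norms on the left are at most $\|v\|_H$. Their squares therefore differ by at most $\eta\|v\|_H^2$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

We begin with the standard Shannon lower bound.

\begin{lemma}\label{lem:shannon}
Let $\Xi$ be uniform on $[0,1]^q$ and let $\sigma$ take at most $2^B$ values. Then
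\[
\bar v:=\frac1q\sum_{l\le q}\E\Var(\Xi_l\mid\sigma)\ge\frac{4^{-B/q}}{2\pi\mathrm{e}}.
\]
\end{lemma}

\begin{proof}
The conditional differential entropy of $\Xi$ given $\sigma$ is at least $-B\log2$. By subadditivity, the maximum entropy property of the Gaussian and Jensen's inequality, it is at most $\frac q2\log(2\pi\mathrm{e}\,\bar v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first construct sets $A\subseteq Q^+\subseteq Q$, a number $c\in\{1,\frac12\}$ and, for every probability vector $h$ on $Q^+$, a kernel whose matrix $K^h$ satisfies
\begin{equation}\label{eq:corner}
(K^h\theta)(0)=c\langle h,\theta\rangle\ \text{ for all }\theta,\qquad
K^h\theta=c\langle h,\theta\rangle\one_0\ \text{ for $\theta$ supported on }A.
\end{equation}

\noindent\textbf{Case 1:} $b<N-1$. Let $J=A=Q^+=\{u\in Q:|u|=b\}$, let the kernel be $h$, and let $c=1$. If $x\in Q$ and $w,x+w\in A$, then $|x|=0$ and so $x=0$. This gives \eqref{eq:corner}. Here $|A|=\binom{b+d-1}{d-1}$.

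\medskip\noindent\textbf{Case 2:} $b=N-1$. Let $J=Q$ and write $\bar u=(N-1,\dots,N-1)-u$. Form $Q^+$ by choosing from each set $\{u,\bar u\}$ one point whose coordinate sum is at least $a=\lceil d(N-1)/2\rceil$. Let
\[
A=\{u\in Q^+:|u|=a,\ u\ne\bar u\}.
\]
The sizes of the level sets of $|u|$ in $Q$ are symmetric and unimodal, and there are at most $dN$ of them. Hence $|A|\ge(N^{d-1}/d-1)/2$.

Use the symmetric kernel $\frac12(h(t)+h(-t))$ and $c=\frac12$. Then
\[
(K^h\theta)(x)=\frac12\sum_{w\in Q^+}h(w)\bigl(\theta(x+w)+\theta(x-w)\bigr).
\]
Since $0\notin Q^+$, the first part of \eqref{eq:corner} holds, and likewise
\begin{equation}\label{eq:far}
(K^h\theta)(\bar0)=\frac12\sum_{w\in Q^+}h(w)\theta(\bar w).
\end{equation}
Let $x\in Q$ and $w\in Q^+$. If $x+w\in A$, then $x=0$. If $x-w\in A$, then $|x|\ge2a\ge d(N-1)$, so $x=\bar0$ and $\bar w\in A$. Both $w$ and $\bar w$ then lie in $Q^+$, so they are equal, which the definition of $A$ excludes. This proves the second part of \eqref{eq:corner}.

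\medskip
In both cases $m=\lfloor|A|/2\rfloor$ satisfies $\max\{p,m^2\}\ge\cM/C$. Suppose first that $m^2\le p$. Then we instead take $J=Q$, $K_i=I$ and $\theta=Tp^{-1/2}\Xi$, with $\Xi$ uniform on $[0,1]^Q$. Lemma~\ref{lem:shannon} bounds the average risk below by $T^24^{-B/p}/(2\pi\mathrm{e})$, while the sample mean has risk $p\ep^2/n$. From now on assume $m^2>p$.

\emph{The kernels.} Choose distinct points $u_1,\dots,u_m,v_1,\dots,v_m\in A$, and let $\Xi$ be uniform on $[0,1]^{m\times m}$. Define the probability vectors
\[
h_{v_i}=c_i^{-1}\Bigl(\one_{v_i}+m^{-1/2}\sum_j\Xi_{ij}\one_{u_j}\Bigr),
\]
where $c_i\le1+\sqrt m$ is the normalizing constant. For every other $w\in Q^+$, let $h_w=\one_w$. Put $r=\lfloor n/p\rfloor\ge n/(2p)$. In a first phase, each $h_{v_i}$ is used $r$ times. In a second phase, each of the other $h_w$ is used $r$ times, and any remaining frames use $h_{u_1}$.

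\emph{The full data.} By \eqref{eq:corner}, the corner pixel gives independent unbiased estimates of the numbers $\langle h_w,\theta\rangle$, each with variance at most $4\ep^2/r$. This estimates $\theta(w)$ directly unless $w$ is one of the $v_i$. For those points,
\[
\theta(v_i)=c_i\langle h_{v_i},\theta\rangle-m^{-1/2}\sum_j\Xi_{ij}\theta(u_j)
\]
has an unbiased estimate with variance at most $4(c_i^2+1)\ep^2/r\le20m\ep^2/r\le10p\ep^2/r$. In Case 2, equation \eqref{eq:far} gives the same bounds for the pixels $\bar w$. Summing over $J$ shows that $R^*_{n,J}\le20p^3\ep^2/n$ for every value of $\Xi$.

\emph{The procedure.} Let $j$ be uniform on $\{1,\dots,m\}$ and independent of $\Xi$, and set
\[
\theta=\frac T{\sqrt2}\Bigl(\one_{u_j}-m^{-1/2}\sum_i\Xi_{ij}\one_{v_i}\Bigr)\in\Theta .
\]
This signal is supported on $A$ and is orthogonal to every $h_{v_i}$. By \eqref{eq:corner}, the images of the first phase are pure noise. Hence $j$ is independent of $(\Xi,\sigma)$, where $\sigma$ is the state at the end of that phase. In the second phase the kernels are fixed and, again by \eqref{eq:corner}, the means of the images depend only on $j$. So $\hat\theta_n$ is conditionally independent of $\Xi$ given $(\sigma,j)$. By Lemma~\ref{lem:shannon},
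\[
\E\sum_i\bigl(\hat\theta_n(v_i)-\theta(v_i)\bigr)^2\ \ge\ \frac{T^2}{2m^2}\sum_{i,l}\E\Var(\Xi_{il}\mid\sigma)\ \ge\ \frac{T^2}{4\pi\mathrm{e}}\,4^{-B/m^2}.
\]
Some value of $(\Xi,j)$ gives at least this risk, and $4\pi\mathrm{e}<35$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We analyze the procedure of Section~\ref{sec:proc}. It relies on Theorem~\ref{thm:net}, which is proved below. All matrices in the procedure depend only on the kernels, and all levels are at most $\log_2n$. By induction, a stored record of level $j$ has $H'\succeq\gamma^{2j+2}\sum K_l^\top K_l$, where the sum is over its frames. Since $\gamma^{2j+2}\ge\mathrm{e}^{-\eta}\ge1-\eta$, we get $H_i\succeq(1-\eta)G_i$. Since $\tr G(S)\le p\tr S$, we also have
\begin{equation}\label{eq:range}
(\lambda/2)I\preceq H'\preceq2np\,I .
\end{equation}

Define the \emph{error} of a record as the total variation distance between the law of its vector and $N(\theta,\ep^2H^{-1})$, with $H'$ in place of $H$ once the record is stored. At creation, $z\sim N(\theta-\lambda H^{-1}\theta,\ep^2H^{-1})$. The error is at most the Mahalanobis distance between the two means, which is
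\[
\lambda\|H^{-1/2}\theta\|/\ep\le\sqrt\lambda\,T/\ep\le\delta/(2n).
\]
The noise added during storage maps $N(\theta,\ep^2H^{-1})$ to $N(\theta,\ep^2H'^{-1})$, so it does not increase the error.

Next consider the grid. Let it have mesh $g$, and store an arbitrary cell if $\|z\|>r$. Averaging a density $f$ over the cells changes it by at most $g\sum_u\|\partial_uf\|_1$ in $L^1$, as one sees by averaging one coordinate at a time. For the density of $N(\theta,\ep^2H'^{-1})$ we have $\|\partial_uf\|_1\le\sqrt{H'_{uu}}/\ep$. By \eqref{eq:range} and Markov's inequality, rounding and reading back add at most
\[
\frac{gp\sqrt{2np}}{\ep}+\frac{T^2+2p\ep^2/\lambda}{r^2}
\]
to the error. Choose $g$ and $r$ so that each term equals $\delta/(8n)$. Then $r/g$ is at most a fixed power of $np(2+T/\ep)/\delta$. A stored record takes $\log_2|\cN|+Cp\log(r/g)$ bits, and at most $1+\log_2n$ records are kept. This gives the bound on $B$.

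Records of disjoint sets of frames are independent. Precision weighting maps independent vectors with laws $N(\theta,\ep^2H_l'^{-1})$ to one with law $N(\theta,\ep^2(\sum_lH_l')^{-1})$. Errors therefore at most add under merging and in the formation of $Z_i$. There are at most $n$ creations and $2n$ storages, so the total error is at most $\delta$. This proves (a).

For (b), let $\mathcal{K}$ be the matrix obtained by stacking $K_1,\dots,K_i$, and let $Z\sim N(\theta,\ep^2H_i^{-1})$. From $\mathcal{K}^\top\mathcal{K}\preceq H_i/(1-\eta)$ we get $\mathcal{K}H_i^{-1}\mathcal{K}^\top\preceq I/(1-\eta)$. Adding independent Gaussian noise to $\mathcal{K}Z$ thus reproduces the full data at noise level $\ep/\sqrt{1-\eta}$. By rescaling, and because $\sqrt{1-\eta}\,\Theta\subset\Theta$, the minimax risk at that noise level is at most $R^*_{i,J}/(1-\eta)$. The minimax risk based on $Z$ is no larger.

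The experiment $Z$ is determined by $H_i$, which is known from the state. For each of the finitely many possible $H_i$, fix an estimator that is within $\delta T^2$ of minimax for this experiment. By projection we may take it to be supported on $J$ with norm at most $T$, so its loss is at most $4T^2$. Applying it to $Z_i$ instead of $Z$ adds at most $4\delta T^2$ to its risk.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For an efficient procedure, Theorem~\ref{thm:lower} gives
\[
2^{CB/\cM}\ge\zeta/(1400p^3)\ge\zeta^{1/4}.
\]
When $b=N-1$, this uses only $J=Q$.

For the upper bound, take $u\in J$ and consider the signals $\pm\ep n^{-1/2}\one_u\in\Theta$. Since $\|K_i\one_u\|\le1$, the two means of the full data are at distance at most $2\ep$. The two-point bound gives $R^*_{n,J}\ge\ep^2/(Cn)=T^2/(C\zeta)$. Now apply Theorem~\ref{thm:upper} with $\eta=1/4$ and with $\delta$ a small multiple of $1/\zeta$.
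\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
First fix a box $\Omega$ as in Appendix~\ref{app:lemmas} and abbreviate $\Gamma_S(\one_\Omega)$ to $\Gamma_S$. We remove a ridge term by repeated halving, as in \citet{KLMMS}. For $\lambda=2^{j_0},2^{j_0-1},\dots,1$, we construct a partition of $\cS_\kappa$ such that
\begin{equation}\label{eq:chain}
\Gamma_{S'}+\lambda I\preceq(1+\eta)(\Gamma_S+\lambda I)\qquad\text{whenever $S$ and $S'$ share a cell.}
\end{equation}
Since $\tr\Gamma_S\le|\Omega|\kappa$, the trivial partition works for $j_0=\lceil\log_2(|\Omega|\kappa/\eta)\rceil\le C\Lambda$.

Given a cell for $2\lambda$, pick a member $S_1$ and put $H=2(\Gamma_{S_1}+2\lambda I)$. Every $S$ in the cell satisfies $\Gamma_S\preceq H\preceq8(\Gamma_S+\lambda I)$. Subdividing the cell by Lemma~\ref{lem:local}, with $\eta/8$ in place of $\eta$, gives \eqref{eq:chain} for $\lambda$. After $j_0$ steps we reach $\lambda=1$ with at most $\exp\{C\eta^{-2}(b^d+b^{2d-2})\Lambda^C\}$ cells.

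Now cut $\{0,\dots,N-1\}$ into intervals of $b$ points, enlarging the last one to absorb the remainder. This tiles $Q$ by translates of at most $2^d$ boxes of the kind just treated. Take the common refinement of their partitions, each constructed with $3^{-d}\eta$ in place of $\eta$. Since $\Gamma_S(\cdot)$ commutes with translations, any $S$ and $S'$ in one cell satisfy
\[
\Gamma_{S'}(\one_\Omega)\preceq(1+\eta)\Gamma_S(\one_\Omega)+3^{-d}\eta\,\one_{\Omega+E}
\]
for every tile $\Omega$. Each point of $Q$ lies in at most $3^d$ of the sets $\Omega+E$. Summing over the tiles and compressing to $Q$ gives $G(S')+I\preceq(1+\eta)(G(S)+I)$. The roles of $S$ and $S'$ are symmetric. Let $\cN$ consist of one member of each nonempty cell.
\end{proof}

\end{document}
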